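# How many simplices are needed to align all but $k$ particles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Park and Shim introduced a gradient flow of squared $n$-simplex volumes which drives $N$ particles in $\mathbb R^d$ to a common $(n-1)$-dimensional affine subspace, and they proposed to keep only $O(N)$ of the simplices. We determine how far such a reduction can go. Let $d\ge n\ge2$, and let $\mu_n(N,k)$ be the least number of simplices, fixed in advance, for which every solution ends with at most $k$ particles off such a subspace. For $N\ge 2n+2$ and $1\le k\le N/2$, we prove
$$\mu_n(N,k)\asymp N^n\min\Big\{1,\frac{\log(N/k)}{k^{n-1}}\Big\},$$
with constants depending only on $n$. A network with fewer than $\mu_n(N,k)$ simplices fails on an open set of initial data. Thus $O(N)$ simplices cannot align all particles for generic data, but they can align any fixed proportion less than one for all data, at a rate independent of $N$ and $d$. For fixed $n$ and $2\le k=o((\log N)^{1/(n-1)})$, we also find the leading constant: $\mu_n(N,k)=(1+o(1))\frac1{n+1}\binom Nn$.

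## 1. Introduction

A basic problem in collective dynamics is to decide how many interactions are needed to produce a given emergent behavior. For the linear consensus model the answer is classical. All particles reach one point for all initial data exactly when the interaction graph is connected, so $N-1$ pairs are necessary and sufficient. Allowing a few particles to stay behind saves only a few pairs.

Kim, Park and Shim [KPS1] replaced the squared distances in the consensus potential by squared volumes of $n$-simplices. When all $\binom N{n+1}$ simplices interact, they showed that the particles converge to a common affine subspace of dimension $n-1$, which we call a *flat*. They also introduced a reduced model, in which only a prescribed family of simplices interacts. Their Corollary 4.1 asserts that the $N-n$ simplices through $n$ base points suffice for generic initial data. For $n\ge2$, however, this network can leave almost every particle behind, and it does so on an open set of data (Example 2.1). This leads to the following question:

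> (Q): "How many simplices must be kept if at most $k$ particles may end outside a common flat?"

Denote this number by $\mu_n(N,k)$, where $d\ge n\ge2$ and the network depends neither on time nor on the initial data. We answer (Q) in three steps.

First, we prove a lower bound for arbitrary networks (Theorem 3.1). It holds even if success is required only for a dense set of initial data.

Second, we construct networks which match this bound up to a factor depending only on $n$ (Theorem 4.1 and Corollary 4.1):
$$\mu_n(N,k)\asymp N^n\min\Big\{1,\frac{\log(N/k)}{k^{n-1}}\Big\},\qquad N\ge2n+2,\quad 1\le k\le N/2. \tag{1.1}$$
For fixed $0<\varepsilon\le1/2$ and large $N$, aligning all but $\varepsilon N$ particles therefore takes $\Theta(N\varepsilon^{1-n}\log(1/\varepsilon))$ simplices. These networks also satisfy a finite-time estimate which is uniform in $N$ and $d$.

Third, we find the leading constant for small $k$ (Theorem 4.2). For fixed $n$,
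$$\mu_n(N,k)=\frac{1+o(1)}{n+1}\binom Nn,\qquad 2\le k=o\big((\log N)^{1/(n-1)}\big). \tag{1.2}$$
Formula (1.2) fails for $k=1$, where the constant is at least $2/(2n+1)$. By (1.1), it also fails when $k/(\log N)^{1/(n-1)}\to\infty$.

We next recall related work. In [KPS2], the model with all interactions is reduced to an equation for the covariance matrix, and sharp decay rates are obtained. That reduction does not apply to a general network. It does allow the complete vector field to be evaluated without listing the simplices, so our bounds concern the number of interactions rather than the number of arithmetic operations.

The closest combinatorial work concerns hypergraphs which contain a transversal of every partition into $n+1$ nonempty classes. These were studied by Sterboul [St] and by Arocha, Bracho and Neumann-Lara [ABN]. Bujtás and Tuza [BT1, BT2] showed that their minimum size is $(\frac2{n+1}+o(1))\binom Nn$. Placing the classes at the vertices of a simplex shows that this property is necessary for $k=0$. Our subject is $k\ge1$, where we must control all real configurations with many points off every flat.

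Several tools are borrowed. The lower bound counts faces, as in [BT2], and uses the convexity argument behind Erdős's box theorem [Er]. For $n=2$, its logarithm is the one known for dispersers [RT]. The first construction uses double sampling [VC, HW]. The second uses approximate Steiner systems of high girth [GJKKL, DP], together with simplices defined by modular sums, an idea which appears in [BT1, LMR].

Section 2 describes the model and turns (Q) into a question about equilibria. Section 3 contains the lower bounds, Section 4 contains the two constructions, and Section 5 lists what remains open. Three lemmas are proved in the appendices.

**Notations.** Throughout, $d\ge n\ge2$ and $[N]:=\{1,\dots,N\}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $n$. The symbol $o(1)$ refers to $N\to\infty$. All estimates are uniform in $d$, so we omit $d$ from the notation. For a set $\tau$, we abbreviate $\tau\cup\{g\}$ and $\tau\setminus\{g\}$ to $\tau+g$ and $\tau-g$.

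## 2. Description of the model

A *network* is a family $\mathcal S$ of $(n+1)$-subsets of $[N]$, called simplices, such that each index $i$ lies in a positive number $m_i$ of them. For $\mathcal X=(x_1,\dots,x_N)\in\mathbb R^{dN}$, set
$$\mathcal V_{\mathcal S}(\mathcal X):=\sum_{\sigma\in\mathcal S}\mathrm{Vol}_n(x_j:j\in\sigma)^2 .$$
Given $\kappa_n>0$, the reduced model of [KPS1, (4.2)] is
$$\dot x_i=-\frac{\kappa_n}{2m_i}\nabla_{x_i}\mathcal V_{\mathcal S}(\mathcal X),\qquad x_i(0)=x_i^0,\qquad i\in[N]. \tag{2.1}$$
We count unordered simplices, whereas [KPS1] counts ordered ones. Apart from the finite-time estimate (4.2), all our results hold for arbitrary positive constants $m_i$. In particular, they cover the Euclidean gradient flow.

The following standard consequence of the Łojasiewicz inequality (cf. [AK]) includes the convergence statement of [KPS1, Theorem 4.1].

**Lemma 2.1.** *(1) Every solution to (2.1) is global and converges to a zero $\mathcal X^\infty$ of $\mathcal V_{\mathcal S}$. For $z\in\mathbb R^d$ and $t>0$,*
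$$\mathcal V_{\mathcal S}(\mathcal X(t))\le\frac1{2n\kappa_nt}\sum_{i=1}^Nm_i\|x_i^0-z\|^2. \tag{2.2}$$
*(2) If $\mathcal U$ is a neighborhood of a zero $\mathcal X^*$, then $\mathcal X^\infty\in\mathcal U$ for all initial data sufficiently close to $\mathcal X^*$.*

*Proof.* See Appendix A. ∎

We define the *defect* of a configuration by
$$\operatorname{def}(\mathcal X):=\min_{P\text{ a flat}}\#\{i:x_i\notin P\}.$$
For $0\le k<N$, we have $\operatorname{def}(\mathcal X)>k$ exactly when every set of $N-k$ particles contains $n+1$ affinely independent ones. This is an open condition. A network is called *$k$-aligning* if every zero of $\mathcal V_{\mathcal S}$ has defect at most $k$. Lemma 2.1 now gives a dichotomy.

**Proposition 2.1.** *If $\mathcal S$ is $k$-aligning, then $\operatorname{def}(\mathcal X^\infty)\le k$ for all initial data. Otherwise, $\operatorname{def}(\mathcal X^\infty)>k$ on a nonempty open set of initial data.*

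Hence (Q) has the same answer for all data, for almost all data, and for a dense set of data, namely
$$\mu_n(N,k):=\min\{|\mathcal S|:\mathcal S\text{ is $k$-aligning}\}.$$

**Example 2.1.** The networks of [KPS1, Section 4] are built from $B$ sets of $n$ base points, and each simplex contains one of these sets. Put all base points at the origin, and place the other particles so that any $n+1$ of them are affinely independent. Since $n\ge2$, every simplex is degenerate. A flat contains at most $n$ of the other particles. By Proposition 2.1,
$$\operatorname{def}(\mathcal X^\infty)\ge N-(B+1)n$$
on a nonempty open set of initial data. Thus [KPS1, Corollary 4.1] does not hold for $n\ge2$ and $N>2n$. Its proof needs the limiting base points to be affinely independent, which is not a generic property.

## 3. Emergent behaviors on sparse networks

In this section, we show that every sufficiently sparse network has an equilibrium of large defect. Call an $n$-subset of $[N]$ *covered* if it lies in a simplex of $\mathcal S$, and let $\phi(\mathcal S)$ be the proportion of $n$-subsets which are covered. Put $M:=\lfloor N/(n+1)\rfloor$.

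**Lemma 3.1.** *If $k\ge1$ and $\mathcal S$ is $k$-aligning, then*
$$\phi(\mathcal S)\ge1-\Big(\frac{enk}{M}\Big)^{1/(2^nk^{n-1})}.$$

*Proof.* We may assume $enk<M$. By averaging, there are disjoint $M$-sets $V_1,\dots,V_n\subset[N]$ such that at most a proportion $\phi=\phi(\mathcal S)$ of their transversals are covered. Draw $2k$ independent uniform samples from each $V_j$, and let $A_j$ be the set of values drawn. Let $\mathcal E$ be the event that no transversal of $A_1,\dots,A_n$ is covered.

Conditionally on the samples from $V_2,\dots,V_n$, the probability of $\mathcal E$ is the $2k$-th power of the corresponding probability with one sample from $V_1$. Applying Jensen's inequality, and repeating this for the other parts, we get
$$\mathbb P(\mathcal E)\ge(1-\phi)^{(2k)^n}.$$

Suppose that $\mathcal E$ occurs and that $|A_j|>k$ for all $j$. The set $A_0$ of remaining indices has at least $M>k$ elements. Put the particles of $A_0$ at the origin, and those of $A_j$ at the coordinate vector $\mathbf e_j$. No simplex meets all of $A_1,\dots,A_n$, so this is a zero of $\mathcal V_{\mathcal S}$. Every flat misses one of the $n+1$ clusters, so the defect exceeds $k$. This is a contradiction.

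Therefore $\mathcal E$ forces $|A_j|\le k$ for some $j$, and
$$(1-\phi)^{(2k)^n}\le n\binom Mk\Big(\frac kM\Big)^{2k}\le\Big(\frac{enk}M\Big)^k .$$
Taking roots proves the lemma. ∎

A simplex covers $n+1$ sets. Together with Proposition 2.1, this gives the lower bound.

**Theorem 3.1.** *Let $k\ge1$, and suppose that*
$$|\mathcal S|<\frac1{n+1}\binom Nn\Big[1-\Big(\frac{enk}{M}\Big)^{1/(2^nk^{n-1})}\Big].$$
*Then, on a nonempty open set of initial data, every flat misses more than $k$ of the limiting particles of (2.1).*

For $k=1$, there is an additional local obstruction.

**Proposition 3.1.** *We have $\mu_n(N,1)\ge\big(\frac2{2n+1}-o(1)\big)\binom Nn$.*

*Proof.* Let $N\ge n+3$, and let $\mathcal S$ be $1$-aligning. Suppose that some $\sigma\in\mathcal S$ shares no $n$-subset with another simplex. Put its vertices at $\mathbf e_1,\dots,\mathbf e_n$ and $\frac1n\sum_j\mathbf e_j$, and put all other particles at the origin. Then $\sigma$ is degenerate, and every other simplex has two vertices at the origin. Deleting any one particle leaves a particle at the origin and $n$ linearly independent vectors. Hence the defect is at least two, a contradiction.

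Thus every simplex has a shared $n$-subset, and at most $(n+\frac12)|\mathcal S|$ sets are covered. Lemma 3.1 gives $\phi(\mathcal S)=1-o(1)$, which completes the proof. ∎

## 4. Optimal reduced models

Both constructions use particle $N$ as a single base point. For a family $\mathcal H$ of $n$-subsets of $[N-1]$, its *cone* is $\{\tau+N:\tau\in\mathcal H\}$. We write
$$y_i:=x_i-x_N,\qquad \|y_\tau\|:=n!\,\mathrm{Vol}_n(x_j:j\in\tau+N),$$
so that $\|y_\tau\|$ is the volume of the parallelepiped spanned by $(y_i)_{i\in\tau}$.

### 4.1. Networks of optimal order

Let $r_k(\mathcal X)$ be the infimum, over all flats $P$, of the $(k+1)$-th largest of the distances $\operatorname{dist}(x_i,P)$. The vertices of a nondegenerate $n$-simplex cannot all be arbitrarily close to a flat. Hence $r_k(\mathcal X)=0$ if and only if $\operatorname{def}(\mathcal X)\le k$.

We first show that a large defect can be seen on only about $k$ particles.

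**Lemma 4.1.** *Put $\ell:=\lfloor k/n\rfloor+1$ and $w:=n\ell$. If $r:=r_k(\mathcal X)>0$, there is a $w$-set $W\subset[N-1]$ such that at least $n^{-n}\binom wn$ of its $n$-subsets $\tau$ satisfy $\|y_\tau\|\ge(r/n)^n$.*

*Proof.* In this proof, $L$ denotes a linear subspace of dimension at most $n-1$. For each $L$, at least $k+1$ indices satisfy $\operatorname{dist}(y_i,L)\ge r$.

We select $\ell$ disjoint $n$-tuples of indices in succession. Before each selection, at most $n(\ell-1)\le k$ indices have been used, so every $L$ is at distance at least $r$ from some unused vector. Select unused vectors $z_1,\dots,z_n$ spanning a parallelepiped of maximal volume. This volume is positive. Moreover, each $z_j$ is at distance at least $r$ from the span of the others, since otherwise replacing it would increase the volume.

Given $L$, choose $a\ne0$ with $\sum_ja_jz_j\perp L$. Then
$$r\max_j|a_j|\le\Big\|\sum_ja_jz_j\Big\|\le\sum_j|a_j|\operatorname{dist}(z_j,L),$$
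so some $z_j$ is at distance at least $r/n$ from $L$.

Let $W$ be the union of the selected tuples. Every $L$ is at distance at least $r/n$ from at least $\ell$ of its vectors. Hence there are at least $\ell^n$ ordered $n$-tuples in $W$ in which each vector is at distance at least $r/n$ from the span of its predecessors. They give at least $\ell^n/n!\ge n^{-n}\binom wn$ sets as required. ∎

Next, we choose one sparse family which detects all such sets $W$. Put $\alpha:=1/(4n^n)$.

**Lemma 4.2.** *There is $C_1=C_1(n)\ge1$ with the following property. Let $n\le w\le N-1$ and*
$$\eta:=\min\{1,\ C_1w^{1-n}\log(eN/w)\}.$$
*There is a family $\mathcal H$ of at most $2\eta\binom{N-1}n$ $n$-subsets of $[N-1]$ such that, for every $w$-set $W\subset[N-1]$ and all vectors $(z_i)_{i\in W}$ in $\mathbb R^n$, the family $F:=\{\tau\in\binom Wn:\det(z_\tau)^2\ge1\}$ satisfies*
$$|F|\ge\alpha\binom wn\quad\Longrightarrow\quad|F\cap\mathcal H|\ge\frac{\alpha\eta}8\binom wn .$$

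*Proof.* See Appendix B. ∎

**Theorem 4.1.** *Let $N\ge2n+2$ and $1\le k\le N/2$. There is a network $\mathcal S$ with*
$$|\mathcal S|\le CN^n\min\{1,\ k^{1-n}\log(N/k)\}$$
*such that, for every $d\ge n$ and every $\mathcal X\in\mathbb R^{dN}$,*
$$\frac1{|\mathcal S|}\mathcal V_{\mathcal S}(\mathcal X)\ge c\Big(\frac kN\Big)^nr_k(\mathcal X)^{2n}. \tag{4.1}$$
*In particular, $\mathcal S$ is $k$-aligning. If the initial particles lie in a ball of radius $R$, the solution to (2.1) satisfies*
$$r_k(\mathcal X(t))\le C\sqrt{\frac Nk}\,\Big(\frac{R^2}{\kappa_nt}\Big)^{1/(2n)},\qquad t>0. \tag{4.2}$$

*Proof.* Take $w$ as in Lemma 4.1, so that $k<w\le k+n\le N-1$, and take $\mathcal H$ from Lemma 4.2. Add at most $N-1$ sets to $\mathcal H$ so that every index of $[N-1]$ occurs, and let $\mathcal S$ be the cone. Since $\eta N^n\ge N$, we have $|\mathcal S|\le3\eta N^n$. This gives the size bound.

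To prove (4.1), suppose that $r=r_k(\mathcal X)>0$. Take $W$ from Lemma 4.1, and call an $n$-set $\tau\subset W$ *good* if $\|y_\tau\|\ge(r/n)^n$. Let $G$ be an $n\times d$ matrix with independent standard Gaussian entries. If $\|y_\tau\|>0$, rotational invariance gives
$$\det(Gy_\tau)^2=\xi_\tau\|y_\tau\|^2,$$
where $\xi_\tau$ is distributed as the squared determinant of a standard Gaussian $n\times n$ matrix. This law has mean $n!$ and a median $\nu=\nu(n)>0$.

The proportion of good sets with $\xi_\tau\ge\nu$ has mean $1/2$, so it is at least $1/4$ with probability at least $1/3$. By Markov's inequality, with probability at least $3/4$,
$$\sum_{\tau\in\mathcal H}\det(Gy_\tau)^2\le4\,n!\sum_{\tau\in\mathcal H}\|y_\tau\|^2=4(n!)^3\,\mathcal V_{\mathcal S}(\mathcal X).$$
Fix $G$ for which both events occur. At least $\alpha\binom wn$ subsets of $W$ then satisfy $\det(Gy_\tau)^2\ge\nu(r/n)^{2n}$. Applying Lemma 4.2 to a common scalar multiple of the vectors $Gy_i$, we obtain
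$$4(n!)^3\,\mathcal V_{\mathcal S}(\mathcal X)\ge\frac{\alpha\eta}8\binom wn\nu\Big(\frac rn\Big)^{2n}.$$
Since $\binom wn\ge(k/n)^n$ and $|\mathcal S|\le3\eta N^n$, this proves (4.1). Finally, (4.2) follows from (4.1), (2.2) and $\sum_im_i=(n+1)|\mathcal S|$. ∎

**Corollary 4.1.** *Estimate (1.1) holds.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound, put $c_0:=(2en(n+1))^{-2}$. If $k\le c_0N$, then $M/(enk)\ge\sqrt{N/k}$, and we combine Theorem 3.1 with $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$. If $k>c_0N$, the right side of (1.1) is at most $CN$, while every network has at least $N/(n+1)$ simplices. ∎

### 4.2. Networks with the optimal constant

For small $k$, Lemma 3.1 says that almost every $n$-set must be covered. To attain Theorem 3.1, almost every $n$-set must therefore be covered exactly once. We start from a system of bounded size with this property and lift it to $N$ particles.

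Put $s_0:=9n+3\binom{3n}n$. We use the following case of [GJKKL, Theorem 1.1]; see also [DP].

**Proposition 4.1.** *For every $\delta\in(0,1)$, there are an integer $q$ and a family $\mathcal D$ of $(n+1)$-subsets of $[q]$, called blocks, such that $(n+1)|\mathcal D|\ge(1-\delta)q^n/n!$ and any $j$ blocks with $2\le j\le s_0$ span more than $j+n$ points.*

Taking $j=2$ shows that an $n$-set lies in at most one block.

For an indexed family of vectors in $\mathbb R^n$, a *basis* is an $n$-set of indices whose vectors are independent. A linear hyperplane *misses* an index if it does not contain its vector. When the index set is a subset of $[q]$, a block is called *active* if it contains a basis.

**Lemma 4.3.** *Let $\mathcal D$ be as in Proposition 4.1, let $U\subset[q]$, and let $(v_g)_{g\in U}$ be nonzero vectors in $\mathbb R^n$. Suppose that*

*(i) every hyperplane misses at least three elements of $U$;*

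*(ii) every basis lies in a block which is contained in $U$.*

*Then there are more than $|U|$ active blocks.*

*Proof.* See Appendix C. ∎

**Theorem 4.2.** *For fixed $n\ge2$, there are networks with $\frac{1+o(1)}{n+1}\binom Nn$ simplices which are $2$-aligning in every dimension $d\ge n$. Consequently, (1.2) holds.*

*Proof.* If $k^{n-1}=o(\log N)$, the bracket in Theorem 3.1 tends to one. Since $\mu_n(N,k)$ is non-increasing in $k$, it suffices to prove the first assertion.

**Step 1: the network.** Fix $\delta$, and take $q$ and $\mathcal D$ from Proposition 4.1. Let $p$ be the largest prime with $qp\le N-1$. By the prime number theorem, $qp=(1-o(1))N$. For large $N$, we can choose $(b_\beta)_{\beta\in\mathcal D}$ in $\mathbb F_p$ with the following property:

(G) If $U\subset[q]$ and $\mathcal D'$ is a family of more than $|U|$ blocks contained in $U$, then the equations $\sum_{g\in\beta}u_g=b_\beta$, $\beta\in\mathcal D'$, have no common solution in $\mathbb F_p^U$.

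Indeed, for uniformly random $b_\beta$, a given system is solvable with probability at most $p^{|U|-|\mathcal D'|}\le1/p$, and there are at most $2^{q+|\mathcal D|}$ systems.

Identify $qp$ of the indices in $[N-1]$ with $[q]\times\mathbb F_p$. A *lifted simplex* is a set
$$\{(g,u_g):g\in\beta\},\qquad\text{where }\beta\in\mathcal D\text{ and }\sum_{g\in\beta}u_g=b_\beta .$$
There are $|\mathcal D|p^n$ lifted simplices. No $n$-set lies in two of them, so their number is at most $\frac1{n+1}\binom Nn$.

Let $\mathcal H$ consist of the $n$-subsets of $[N-1]$ which lie in no lifted simplex, together with those which contain an index $(g,0)$. Then
$$|\mathcal H|\le\binom Nn-(1-\delta)\frac{(qp)^n}{n!}+qN^{n-1}=(\delta+o(1))\binom Nn .$$
Let $\mathcal S$ consist of the lifted simplices and the cone of $\mathcal H$. Every index occurs in this cone. Since $\delta$ is arbitrary, it remains to show that $\mathcal S$ is $2$-aligning.

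**Step 2: projection to $[q]$.** Suppose that $\mathcal V_{\mathcal S}(\mathcal X)=0$ and $\operatorname{def}(\mathcal X)\ge3$. A generic linear map $\mathbb R^d\to\mathbb R^n$ preserves the independence of every independent set of at most $n$ of the vectors $y_i$. After applying such a map, we regard the $y_i$, $i<N$, as vectors in $\mathbb R^n$.

Every hyperplane misses at least three indices. Indeed, the indices which it does not miss contain no basis, so their particles lie in a flat through $x_N$. In particular, the vectors span $\mathbb R^n$, and every independent set extends to a basis.

No member of $\mathcal H$ is a basis, because its cone simplex is degenerate. This has three consequences:

- If $y_i\ne0$, then $i=(g,u)$ with $u\ne0$.
- Two nonzero vectors $y_{(g,u)}$ and $y_{(g,u')}$ are parallel.
- Every basis $\tau$ lies in a lifted simplex $\tau+j$. Here $y_j\ne0$, since otherwise $x_j=x_N$ and this simplex has positive volume.

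Set
$$Z_g:=\{u\in\mathbb F_p:y_{(g,u)}\ne0\},\qquad U:=\{g:Z_g\ne\emptyset\}.$$
For $g\in U$, let $v_g$ be one of the nonzero vectors $y_{(g,u)}$, and put $\omega_g:=|Z_g|-1$. Note that $|Z_g|<p$.

Let $\tau\subset U$ be a basis for $(v_g)$. Every choice of $u_h\in Z_h$, $h\in\tau$, gives a basis for $(y_i)$. Hence $\tau$ lies in a block $\beta=\tau+g$, and
$$b_\beta-\sum_{h\in\tau}Z_h\subset Z_g. \tag{4.3}$$
Thus $g\in U$, which is condition (ii) of Lemma 4.3. The Cauchy–Davenport inequality states that $|A+B|\ge\min\{p,|A|+|B|-1\}$ for nonempty $A,B\subset\mathbb F_p$. Since $|Z_g|<p$, it yields
$$\omega_g\ge\sum_{h\in\tau}\omega_h. \tag{4.4}$$

**Step 3: there are at most $|U|$ active blocks.** Keep $\tau$, $\beta$ and $g$ as above. Since $v_g\ne0$, the set $\tau-h+g$ is a basis for some $h\in\tau$. Its block is also $\beta$. Applying (4.4) to both bases, we find
$$\omega_g=\omega_h,\qquad\omega_f=0\quad\text{for all }f\in\tau-h. \tag{4.5}$$
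Therefore (4.3) is an equality, and all summands other than $Z_h$ are singletons. Define the barycenters
$$\bar u_f:=|Z_f|^{-1}\sum_{u\in Z_f}u\in\mathbb F_p,\qquad f\in U .$$
Taking barycenters in (4.3) gives $\sum_{f\in\beta}\bar u_f=b_\beta$. This holds for every active block $\beta$. By (G), there are at most $|U|$ active blocks.

**Step 4: condition (i).** Let $T:=\{g\in U:\omega_g>0\}$. By (4.5), no basis contains two elements of $T$, so the vectors of $T$ are pairwise parallel. A hyperplane which misses no element of $T$ misses as many elements of $U$ as indices of $[N-1]$, hence at least three. Any other hyperplane misses all of $T$. It is thus enough to show that $|T|\ge3$ whenever $T\ne\emptyset$.

Take $g\in T$ and an independent $(n-1)$-set $\rho\subset U$ containing $g$. Its span contains the vectors of $T$, so it misses two distinct elements $a,a'\in U\setminus T$. The bases $\rho+a$ and $\rho+a'$ lie in blocks $\rho+a+h$ and $\rho+a'+h'$. By (4.4), we have $h,h'\in T-g$. If $h=h'$, two distinct blocks would share the $n$-set $\rho+h$. Hence $g,h,h'$ are distinct, and (i) holds.

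Lemma 4.3 now contradicts Step 3. ∎

**Example 4.1.** Let $n=2$, so that the particles should approach a line. If two exceptional particles are allowed, then $(\frac16+o(1))N^2$ triangles are necessary and sufficient. The same is true for every $2\le k=o(\log N)$, whereas $k=1$ requires at least $(\frac15-o(1))N^2$ triangles. For $\log N\le k\le N/2$, the optimal number has order $N^2k^{-1}\log(N/k)$.

## 5. Conclusion

For $d\ge n\ge2$, we determined the order of the number of simplices needed to leave at most $k$ particles off a common flat, for $1\le k\le N/2$. In contrast to linear consensus, this number falls from order $N^n$ to order $N$ as $k$ grows. A linear number of interactions cannot give complete alignment for generic data, but it can give alignment of a fixed proportion for all data.

The leading constant remains undetermined here for $k=1$, and for $k$ of order $(\log N)^{1/(n-1)}$ or larger. Also, the open sets in our lower bounds may be small. We do not estimate the probability of failure under a given law of the initial data.

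## Appendix A. Proof of Lemma 2.1

The polynomial $\mathcal V=\mathcal V_{\mathcal S}$ is translation invariant and homogeneous of degree $2n$. Euler's identity gives
$$\frac{\mathrm d}{\mathrm dt}\sum_im_i\|x_i-z\|^2=-2n\kappa_n\mathcal V .$$
Hence solutions are bounded and global. Since $\mathcal V$ is non-increasing along solutions, integration gives (2.2).

Use the norm $\|\mathcal X\|_*^2:=\frac2{\kappa_n}\sum_im_i\|x_i\|^2$, in which (2.1) reads $\dot{\mathcal X}=-\operatorname{grad}\mathcal V$. Let $\mathcal X^*$ be a zero. The Łojasiewicz inequality [Ło] gives $\theta\in(0,1)$ and $K>0$ such that $\mathcal V^\theta\le K\|\operatorname{grad}\mathcal V\|_*$ on every closed ball of sufficiently small radius $\varrho$ about $\mathcal X^*$. While the solution lies in this ball and $\mathcal V>0$,
$$-\frac{\mathrm d}{\mathrm dt}\mathcal V^{1-\theta}\ge\frac{1-\theta}K\|\dot{\mathcal X}\|_* .$$
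If $\mathcal V=0$, the solution is stationary. Thus, whenever
$$\|\mathcal X^0-\mathcal X^*\|_*+\frac K{1-\theta}\mathcal V(\mathcal X^0)^{1-\theta}<\varrho,$$
the solution stays in the ball, has finite length, and converges. This proves (2).

An arbitrary solution has an accumulation point, which is a zero by (2.2). Applying the above argument at that point proves convergence. ∎

## Appendix B. Proof of Lemma 4.2

We use Warren's theorem [Wa] in the form of [Ma, Theorem 6.2.1]. If $u\ge v\ge2$, then $u$ real polynomials of degree at most $D$ in $v$ variables realize at most $(50Du/v)^v$ sign patterns in $\{-,0,+\}^u$.

If $\eta=1$, take all $n$-sets. Otherwise, include each $n$-subset of $[N-1]$ in $\mathcal H$ independently with probability $\eta$. Put $\lambda:=\eta\binom wn$, so that
$$\lambda/w\ge C_1n^{-n}\log(eN/w). \tag{B.1}$$
We take $C_1$ large enough that $\alpha\lambda\ge8$ and $\lambda\ge nw$.

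Fix $W$. Let $H$ consist of the members of $\mathcal H$ contained in $W$, and let $H'$ be an independent copy of $H$. Suppose that the required implication fails for $H$, and choose a family $F$ for which it fails. The binomial variable $|F\cap H'|$ has mean at least $\alpha\lambda$. By Chebyshev's inequality, it is at least $\alpha\lambda/2$ with probability at least $1/2$. Therefore
$$\mathbb P(\text{failure at }W)\le2\,\mathbb P\Big(\exists F:\ |F\cap H'|-|F\cap H|\ge\tfrac38\alpha\lambda\Big),$$
where $F$ ranges over the families defined in the lemma.

Let $\Delta$ be the symmetric difference of $H$ and $H'$. Its size is binomial with mean at most $2\lambda$, so Chernoff's inequality gives $\mathbb P(|\Delta|>4\lambda)\le e^{-2\lambda/3}$.

Condition on $\Delta$, with $|\Delta|\le4\lambda$. Then $|F\cap H'|-|F\cap H|$ is a sum of independent uniform signs indexed by $F\cap\Delta$. By Hoeffding's inequality, it is at least $\frac38\alpha\lambda$ with probability at most $e^{-\alpha^2\lambda/60}$. The set $F\cap\Delta$ is determined by the signs of the polynomials $\det(z_\tau)^2-1$, $\tau\in\Delta$, which have degree $2n$ in $nw$ variables. Hence there are at most $(400\lambda/w)^{nw}$ such sets.

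Summing over $W$, the total probability of failure is at most
$$2\Big(\frac{eN}w\Big)^w\Big[e^{-2\lambda/3}+\Big(\frac{400\lambda}w\Big)^{nw}e^{-\alpha^2\lambda/60}\Big].$$
By (B.1), this is less than $1/2$ when $C_1$ is sufficiently large in terms of $n$. By Markov's inequality, $|\mathcal H|\le2\eta\binom{N-1}n$ with probability at least $1/2$. Some outcome therefore has both properties. ∎

## Appendix C. Proof of Lemma 4.3

Let $s:=|U|$, let $t$ be the number of active blocks, and suppose that $t\le s$. By (ii), every active block is contained in $U$.

**Step 1: $s\le s_0$.** We use the sparse certificate idea of Nagamochi and Ibaraki [NI]. Successively choose maximal independent sets
$$I_1\subset U,\qquad I_2\subset U\setminus I_1,\qquad I_3\subset U\setminus(I_1\cup I_2).$$
Their union $U_0$ has at most $3n$ elements. If a hyperplane misses some $g\notin U_0$, it misses an element of each $I_j$, because $v_g$ lies in the span of each $I_j$. Together with (i), this shows that every hyperplane misses at least three elements of $U_0$.

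At most $\binom{3n}n$ blocks have $n$ or more points in $U_0$, and each of them has at most one point outside $U_0$. Hence at least $s-3n-\binom{3n}n$ elements $g\in U\setminus U_0$ lie in no such block.

For such a $g$, choose an $(n-2)$-set $\rho\subset U_0$ with $\rho+g$ independent. Its span misses three elements $a_1,a_2,a_3\in U_0$. The blocks containing the bases $\rho+g+a_i$ have exactly $n-1$ points in $U_0$. They are therefore distinct, and each has exactly two points outside $U_0$. Counting incidences gives
$$3\Big(s-3n-\binom{3n}n\Big)\le2t\le2s .$$
Thus $t\le s\le s_0$. By Proposition 4.1,
$$\text{any $j\ge2$ active blocks span more than $j+n$ points.} \tag{C.1}$$

**Step 2: a closed subset.** Fix an active block $\beta_0$. Its $n+1$ vectors have rank $n$, so it contains at most one parallel pair. Choose $n-1$ independent elements of $\beta_0$, including a member of this pair if it exists. Their span misses at most two elements of $\beta_0$. By (i), it misses some $a\in U\setminus\beta_0$. In particular, $a$ is not parallel to the pair.

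Start with $Y=\beta_0+a$. As long as some basis in $Y$ lies in a block which is not contained in $Y$, add the missing point to $Y$ and record the block. Record $\beta_0$ as well. When the process stops, $|Y|-n-1$ distinct active blocks have been recorded, all contained in $Y$. By (C.1),
$$Y\text{ contains no other active block.} \tag{C.2}$$
Every independent subset of $Y$ extends to a basis in $Y$, and hence lies in a recorded block. Applying this to $\{a\}$ shows that at least one point was added.

**Step 3: the last block.** Let $z$ be the last point added, and let $\beta$ be its recorded block. No other recorded block contains $z$. Hence every element $u$ of $Q:=Y\setminus\beta$ is parallel to $z$, since otherwise $\{u,z\}$ would lie in a recorded block.

Distinct blocks share at most $n-1$ points, so $\beta_0\setminus\beta$ has at least two elements. They lie in $Q$, so $\beta_0\setminus\beta$ is exactly the parallel pair $\{g,h\}$ of $\beta_0$. Put $\rho:=\beta_0\setminus\{g,h\}$. Then $\rho\subset\beta$, and $\rho+g$ is a basis.

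Since $a$ is not parallel to $g$, we have $a\in\beta$. For the same reason, $a$ can replace some element of $\rho$ in the basis $\rho+g$. This gives a second $(n-1)$-set $\rho'\subset\beta$, different from $\rho$, such that $\rho'+g$ is a basis.

For every $u\in Q$, the set $\rho+u$ is a basis. Its block is contained in $Y$ and differs from $\beta$, so it consists of $\rho$ and two points of $Q$. Thus at least $|Q|/2$ active blocks in $Y$ meet $\beta$ exactly in $\rho$. The same holds for $\rho'$. Together with $\beta$, these are at least $|Q|+1=|Y|-n$ active blocks in $Y$, which contradicts (C.2). ∎

## References

[AK] Absil, P.-A. and Kurdyka, K.: *On the stable equilibrium points of gradient systems.* Systems Control Lett. **55** (2006), 573–577.

[ABN] Arocha, J. L., Bracho, J. and Neumann-Lara, V.: *On the minimum size of tight hypergraphs.* J. Graph Theory **16** (1992), 319–326.

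[BT1] Bujtás, Cs. and Tuza, Zs.: *Smallest set-transversals of $k$-partitions.* Graphs Combin. **25** (2009), 807–816.

[BT2] Bujtás, Cs. and Tuza, Zs.: *Partition-crossing hypergraphs.* arXiv:1802.09622.

[DP] Delcourt, M. and Postle, L.: *Finding an almost perfect matching in a hypergraph avoiding forbidden submatchings.* arXiv:2204.08981.

[Er] Erdős, P.: *On extremal problems of graphs and generalized graphs.* Israel J. Math. **2** (1964), 183–190.

[GJKKL] Glock, S., Joos, F., Kim, J., Kühn, M. and Lichev, L.: *Conflict-free hypergraph matchings.* J. London Math. Soc. **109** (2024); arXiv:2205.05564.

[HW] Haussler, D. and Welzl, E.: *$\varepsilon$-nets and simplex range queries.* Discrete Comput. Geom. **2** (1987), 127–151.

[KPS1] Kim, D., Park, H. and Shim, W.: *Higher-order interaction model from geometric measurements.* arXiv:2211.13001.

[KPS2] Kim, D., Park, H. and Shim, W.: *Finite-dimensional reduction of a Wasserstein gradient flow and sharp decay rates.* arXiv:2606.21918.

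[LMR] Linial, N., Meshulam, R. and Rosenthal, M.: *Sum complexes—a new family of hypertrees.* Discrete Comput. Geom. **44** (2010), 622–636.

[Ło] Łojasiewicz, S.: *Une propriété topologique des sous-ensembles analytiques réels.* In: Les Équations aux Dérivées Partielles, CNRS, Paris (1963), 87–89.

[Ma] Matoušek, J.: *Lectures on Discrete Geometry.* Springer, New York (2002).

[NI] Nagamochi, H. and Ibaraki, T.: *A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph.* Algorithmica **7** (1992), 583–596.

[RT] Radhakrishnan, J. and Ta-Shma, A.: *Bounds for dispersers, extractors, and depth-two superconcentrators.* SIAM J. Discrete Math. **13** (2000), 2–24.

[St] Sterboul, F.: *Un problème extrémal pour les graphes et les hypergraphes.* Discrete Math. **11** (1975), 71–78.

[VC] Vapnik, V. N. and Chervonenkis, A. Ya.: *On the uniform convergence of relative frequencies of events to their probabilities.* Theory Probab. Appl. **16** (1971), 264–280.

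[Wa] Warren, H. E.: *Lower bounds for approximation by nonlinear manifolds.* Trans. Amer. Math. Soc. **133** (1968), 167–178.
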